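# A Sharp Bound on the Anisotropy of Set-Enlargements in the Valiant Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valiant projector of Censor and Mansour is a nonexpansive operator associated with the enlargement of a closed convex set by a ball. We determine how far the ball can be deformed. Let $K$ be a smooth convex body around the origin of a real Hilbert space of dimension at least two. We consider valiant steps along the normals of the enlargements $Z+\beta K$, with a constant relaxation parameter $\tau\in\,]0,2[$. Suppose that the ratio of the outer to the inner radius of $K$ exceeds $\exp((4-\tau)\pi^2/8)$, or exceeds $\exp((4-\tau)\pi^2/32)$ when $K=-K$. Then nonexpansivity fails, and on some inconsistent problem the cyclic method has chaotic orbits and an open set of starting points whose sweeps are bounded and do not converge. Both constants are attained by bodies with Gaussian support functions, for which every bounded sequence of sweeps converges weakly, whether or not the problem is consistent. No continuous relaxation strategy depending only on the distance measured by $K$ tolerates a ratio of $e^{\pi^2/2}$, or of $e^{\pi^2/8}$ in the symmetric case.

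**Keywords:** Valiant projector; intrepid projector; set-enlargement; inconsistent feasibility problem; support function; Goffin's principle

**Mathematics Subject Classification:** 65K05, 90C25, 47H09, 52A20

## 1 Introduction

A convex feasibility problem asks for a common point of finitely many closed convex sets. When the data are inexact, one often enlarges the sets before applying a projection method. Goffin [10] suggested that the relaxation of each step should then depend on the distance to the set. For hyperslabs, this principle led to Herman's ART3 [11] and to Censor's automatic relaxation method (ARM) [6]. Bauschke, Iorio and Koch [3] introduced intrepid projectors for enlargements of general convex sets, and Censor and Mansour [8] extended ARM to the same setting. Their valiant projector is

$$V_Z(x)=x+\frac{\tau}{2}\Big(1-\frac{\beta^2}{d_Z(x)^2}\Big)_+\big(P_Z(x)-x\big),\qquad \beta>0,\quad 0<\tau<2. \tag{1}$$

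The central technical result of [8] is its Proposition 4.2, which states that $V_Z$ is nonexpansive.

In ARM every hyperslab has its own width. The enlargement $Z+\beta B$ by the unit ball $B$, however, gives the same tolerance to all the linear inequalities that describe $Z$. To let the tolerance vary with the direction, one must replace $B$ by another convex body $K$. Formula (1) has a natural extension to this case, given in Section 3. How far from a ball can $K$ be?

For consistent problems the shape of $K$ does not affect convergence, because the extension is a relaxed subgradient projector and the classical theory [1, 7] applies. But one seldom knows in advance that the tolerances suffice to make the problem consistent; see [9] for a review of the inconsistent case. There nonexpansivity becomes essential.

We answer the question for smooth bodies, constant $\tau$, and dimension at least two. Every bounded sequence of sweeps converges weakly, for every finite family of sets, if and only if the valiant projectors of $K$ are nonexpansive. The largest ratio of outer to inner radius for which this can happen is exactly

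$$\exp\frac{(4-\tau)\pi^2}{32}\ \text{ among symmetric bodies},\qquad \exp\frac{(4-\tau)\pi^2}{8}\ \text{ among all bodies}.$$

These numbers do not depend on the dimension. Beyond them, some inconsistent problem produces chaos. The same argument gives a bound for every continuous distance-dependent strategy. It also shows that cyclic intrepid projections [3] can be chaotic even when $K=B$.

Besides [8], the closest work known to us is that of Bauschke, Wang, Wang and Xu [4]. They give a test for nonexpansivity of subgradient projectors on the real line, study the planar functions $|x_1|^p+|x_2|^p$, and recall that a single inequality without solutions can generate chaos. In our examples each constraint is solvable. We know of no earlier bound on the shape of the enlargement. Two devices in Section 6 are borrowed: rotation by many small projections, as used for instance by Hundal [12], and the crossing argument for topological horseshoes [13].

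Section 2 collects the tools, and Section 3 defines the operators. Section 4 treats nonexpansivity, and Section 5 proves the bound and constructs the extremal bodies. Section 6 analyzes the method, and Section 7 concludes.

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two. A *plane* is a two-dimensional linear subspace, and a *core* is a nonempty closed convex set.

**Definition 2.1.** An operator is *nonexpansive* (NE) if it is 1-Lipschitz. It is *averaged* if it equals $(1-\alpha)\mathrm{Id}+\alpha T$ with $T$ NE and $\alpha\in\,]0,1[$.

Expanding the square shows that $\mathrm{Id}-W$ is NE if and only if

$$\|W(x)-W(y)\|^2\le 2\langle x-y,\,W(x)-W(y)\rangle\quad\text{for all }x,y. \tag{2}$$

**Theorem 2.1** ([2, Chapters 4 and 5], [5]). *For operators defined on all of $\mathcal H$, the following hold.*

1. *A finite composition of averaged operators is averaged. If the factors have a common fixed point, then the fixed points of the composition are exactly their common fixed points.*
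2. *If $U$ is averaged and $\{U^k(x)\}$ is bounded, then $U^{k+1}(x)-U^k(x)\to0$, and $U^k(x)$ converges weakly to a fixed point of $U$.*
3. *If $S$ is NE, $x^k\rightharpoonup x$ and $S(x^k)-x^k\to0$, then $S(x)=x$.*

**Definition 2.2.** A *body* is a bounded closed convex set $K$ with $0\in\operatorname{int}K$. Its support function is $h(n):=\max_{k\in K}\langle k,n\rangle$. A unit vector $n$ is a *normal* at $k\in K$ if $\langle k,n\rangle=h(n)$. The body is *smooth* if no point has two different normals, and *symmetric* if $K=-K$. Its *eccentricity* is

$$\operatorname{ecc}K:=\sup_{\|n\|=1}h(n)\Big/\inf_{\|n\|=1}h(n).$$

This is the ratio of the outer to the inner radius of $K$ about the origin.

For a plane $E$, the *shadow* $K_E:=P_E(K)$ is a body in $E$ with support function $h|_E$. A unit vector $n\in E$ is a normal of $K$ at $k$ exactly when it is a normal of $K_E$ at $P_E(k)$. Hence the shadows of a smooth body are smooth.

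Given an orthonormal basis $u,v$ of $E$, we write

$$n(\varphi):=u\cos\varphi+v\sin\varphi,\quad t(\varphi):=n'(\varphi),\quad h(\varphi):=h(n(\varphi)),\quad w:=\log h.$$

**Proposition 2.1** ([14, Sections 1.7 and 2.5]).

1. *The function $w$ is Lipschitz and has one-sided derivatives $w'_-\le w'_+$. The points of $K_E$ with normal $n(\varphi)$ are $h(\varphi)\big(n(\varphi)+p\,t(\varphi)\big)$, with $w'_-(\varphi)\le p\le w'_+(\varphi)$.*
2. *A positive $2\pi$-periodic $C^\infty$ function $h$ with $h+h''>0$ is the support function of a smooth planar body. Its boundary is regularly parametrized by $hn+h't$.*

The following property will govern everything.

**Definition 2.3.** Let $0\le c<1$. A positive function $h$ on the unit sphere is *$c$-round* if $w(\varphi)+c\varphi^2/2$ is convex on $\mathbb R$ for every orthonormal pair $u,v$. A body is $c$-round if its support function is.

**Remark 2.1.** Suppose that $w$ is $2\pi$-periodic and $w+c\varphi^2/2$ is convex, with $c<1$. Mollification gives periodic $C^\infty$ functions $w_j$ with $w_j''\ge-c$ that converge uniformly to $w$. For $h_j:=e^{w_j}$ we have

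$$h_j+h_j''=h_j\big(1+w_j''+(w_j')^2\big)>0.$$

Thus $e^w$ is a uniform limit of support functions of the kind in Proposition 2.1(2). In particular, it is itself a support function.

## 3 Anisotropic Enlargements: Intuition and Motivation

Fix a smooth body $K$, a number $\beta>0$ and a core $Z$. The *$K$-enlargement* of $Z$ is $C:=Z+\beta K$. It is obtained by relaxing each supporting inequality $\langle x,n\rangle\le\sup_{z\in Z}\langle z,n\rangle$ by the amount $\beta h(n)$. The corresponding *$K$-distance* is

$$d(x):=\min\{s\ge0\mid x\in Z+sK\}.$$

The minimum exists because $K$ is weakly compact.

If $x\notin Z$, then $x$ lies on the boundary of $Z+d(x)K$. This set has interior points, so it has a unit outer normal $n(x)$ at $x$. Write

$$x=z+d(x)k,\qquad z\in Z,\quad k\in K. \tag{3}$$

Then $n(x)$ is an outer normal of $Z$ at $z$ and of $K$ at $k$. By smoothness it is unique.

The vector $n(x)$ selects the supporting inequality of $Z$ that is most violated relative to its tolerance. The Euclidean distance from $x$ to that half-space is $d(x)h(n(x))$. We apply Goffin's principle to this inequality.

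**Definition 3.1.** A *strategy* is a continuous function $\lambda:[0,\infty[\,\to[0,\infty[$ that vanishes exactly on $[0,\beta]$. Put

$$\psi(d):=d\,\lambda(d),\qquad \Lambda:=\sup\lambda.$$

The associated operator is the identity on $Z$, and elsewhere it is

$$T_Z(x):=x-\psi(d(x))\,h(n(x))\,n(x). \tag{4}$$

Its fixed point set is $C$. For $K=B$ it equals $x+\lambda(d_Z(x))(P_Z(x)-x)$. The three operators discussed in [8] correspond to the following strategies.

- *Valiant:* $\lambda(d)=\frac\tau2(1-\beta^2/d^2)_+$. We write $V_Z$ for this operator.
- *Geometric intrepid:* $\lambda(d)=\min\{1,\,2(1-\beta/d)_+\}$.
- *Bauschke–Iorio–Koch (BIK) intrepid:* $\lambda(d)=\min\{1,\,(d/\beta-1)_+\}$.

The $K$-distance is convex, with gradient $n(x)/h(n(x))$ off $Z$. Hence $V_Z$ is the subgradient projector of $d^2-\beta^2$, relaxed by the factor $\tau$. If $Z$ is a hyperplane and $K$ is symmetric, it is the ARM operator for a hyperslab of half-width $\beta h(n)$.

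## 4 The Anisotropic Valiant Projector

We first remove both the core and the dimension from the problem.

**Proposition 4.1.** *For a smooth body $K$ and a strategy $\lambda$, the following are equivalent.*

1. *$T_Z$ is NE for every core $Z$.*
2. *$T_{\{0\}}$ is NE.*
3. *For every plane $E$, the operator on $E$ defined by $K_E$, $\lambda$ and the core $\{0\}$ is NE.*

*Proof.* For $i=0,1$, let $k_i\in K$ have normal $n_i$, let $d_i\ge0$, and put $W_i:=\psi(d_i)h(n_i)n_i$. Every point of $\mathcal H$ has the form $d_ik_i$, and $T_{\{0\}}(d_ik_i)=d_ik_i-W_i$. By (2), statement 2 says that

$$\|W_0-W_1\|^2\le2\langle d_0k_0-d_1k_1,\,W_0-W_1\rangle \tag{5}$$

for all such data. If $E$ contains $n_0$ and $n_1$, then (5) is unchanged when $k_i$ is replaced by $P_E(k_i)$. Hence statements 2 and 3 are equivalent.

Assume statement 2, and decompose two points as $x_i=z_i+d_ik_i$ according to (3). If $x_i\in Z$, take $z_i=x_i$ and $d_i=0$. Each $W_i$ is zero or an outer normal of $Z$ at $z_i$, so $\langle z_0-z_1,W_0-W_1\rangle\ge0$. Together with (5), this gives (2) for $T_Z$. Finally, statement 2 is a special case of statement 1. ∎

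**Theorem 4.1.** *Let $K$ be a smooth body and $\lambda$ a strategy.*

1. *If $T_{\{0\}}$ is NE, then $\psi$ is nondecreasing and 2-Lipschitz, $\Lambda\le2$, and $K$ is $(1-\Lambda/2)$-round.*
2. *If $\lambda$ is nondecreasing, $\psi$ is 2-Lipschitz and $K$ is $(1-\Lambda/2)$-round, then $T_Z$ is NE for every core $Z$.*

*Proof.* By Proposition 4.1 we may work in a plane, with the core $\{0\}$. Put $c:=1-\Lambda/2$.

**Part 1.** Taking $n_0=n_1$ and $k_0=k_1$ in (5) gives

$$(\psi(d_0)-\psi(d_1))^2\le2(d_0-d_1)(\psi(d_0)-\psi(d_1)).$$

Thus $\psi$ is nondecreasing and 2-Lipschitz, and so $\Lambda\le2$. Since $d\lambda'(d)=\psi'(d)-\lambda(d)\in[-2,2]$ almost everywhere, $\lambda$ is a 2-Lipschitz function of $\log d$.

Take two angles with $\theta:=\varphi_1-\varphi_0\in\,]0,\pi[$. Put

$$h_i:=h(\varphi_i),\qquad p_i:=w'_+(\varphi_i),\qquad \omega:=|w(\varphi_1)-w(\varphi_0)|.$$

For $a>0$, the point $a\big(n(\varphi_i)+p_it(\varphi_i)\big)$ has $K$-distance $a/h_i$ and normal $n_i:=n(\varphi_i)$. With $\lambda_i:=\lambda(a/h_i)$, inequality (5) for these two points reads

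$$\|\lambda_0n_0-\lambda_1n_1\|^2\le2\lambda_0(1-\cos\theta+p_1\sin\theta)+2\lambda_1(1-\cos\theta-p_0\sin\theta). \tag{6}$$

We choose $a$ so that $\lambda_0$ and $\lambda_1$ are nearly equal and nearly maximal. Given $\varepsilon>0$, pick $d^*$ with $\lambda(d^*)>\Lambda-\varepsilon$. Then $\lambda_0-\lambda_1>-\varepsilon$ at $a=d^*h_0$, and $\lambda_0-\lambda_1<\varepsilon$ at $a=d^*h_1$. By continuity, some $a$ between these values has $|\lambda_0-\lambda_1|\le\varepsilon$. For this $a$ we have $|\log(a/h_0)-\log d^*|\le\omega$, and hence $\lambda_0\ge\Lambda-\varepsilon-2\omega$.

Let $\varepsilon\to0$ along a subsequence. We obtain (6) with $\lambda_0=\lambda_1=\bar\lambda$, for some $\bar\lambda\ge\Lambda-2\omega$. Since $w$ is Lipschitz, $\omega=O(\theta)$, so $\bar\lambda>0$ for small $\theta$. Dividing by $2\bar\lambda\sin\theta$ yields

$$p_1-p_0\ge-(2-\bar\lambda)\tan(\theta/2)\ge-c\,\theta-O(\theta^2),$$

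uniformly in $\varphi_0$. Summing over finer and finer partitions shows that $w'_+(\varphi)+c\varphi$ is nondecreasing. Hence $w+c\varphi^2/2$ is convex.

**Part 2.** Suppose first that $w$ is $C^\infty$. Put $p:=w'$, so that $p'\ge-c$, and put $\rho:=1+p'+p^2>0$. By Proposition 2.1(2), the pair $(d,\varphi)$ gives smooth coordinates on the punctured plane. In these coordinates the point and its displacement are

$$x=d\,h\,(n+pt),\qquad W=\psi(d)\,h\,n.$$

The map $W$ is locally Lipschitz and vanishes near the origin. For almost every $d$, the derivative $\mu:=\psi'(d)$ exists and satisfies $\lambda\le\mu\le2$, because $\lambda$ is nondecreasing. A variation $\dot d=d\,\xi$, $\dot\varphi=\eta$ produces

$$\dot x=d\,h\,\big[\xi n+(p\xi+\rho\eta)t\big],\qquad \dot W=d\,h\,\big[(\mu\xi+\lambda p\eta)n+\lambda\eta\,t\big].$$

Expanding and regrouping, we find

$$\frac{\|\dot x\|^2-\|\dot x-\dot W\|^2}{(d\,h)^2}=(2-\mu)\big[(\mu-\lambda)\xi^2+\lambda(\xi+p\eta)^2\big]+\lambda\big[2p'+2-\lambda+(\mu-\lambda)p^2\big]\eta^2 .$$

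The right-hand side is nonnegative, since $2p'+2-\lambda\ge\Lambda-\lambda\ge0$. Thus the derivative of $\mathrm{Id}-W$ has norm at most one almost everywhere, and the operator is NE.

In general, approximate $h$ by the functions $h_j$ of Remark 2.1. For $x\ne0$ we have

$$d(x)=\max_{\|n\|=1}\frac{\langle x,n\rangle}{h(n)}, \tag{7}$$

and by smoothness $n(x)$ is the only maximizer. Therefore the distances and normals defined by $h_j$ converge to $d(x)$ and $n(x)$. So $T_{\{0\}}$ is a pointwise limit of NE operators. ∎

**Corollary 4.1.** *Let $K$ be a smooth body.*

1. *For $0<\tau\le2$, the valiant projectors of all cores are NE if and only if $K$ is $(1-\tau/4)$-round.*
2. *The geometric intrepid projectors of all cores are NE if and only if $K$ is $\frac12$-round.*
3. *The BIK intrepid projector with core $\{0\}$ is never NE.*

*Proof.* The first two strategies are nondecreasing. For the first, $\Lambda=\tau/2$ and $\psi'(d)=\frac\tau2(1+\beta^2/d^2)\le\tau$ for $d>\beta$. For the second, $\Lambda=1$ and $\psi(d)=\min\{d,2(d-\beta)_+\}$. For the third, $\psi'(d)=2d/\beta-1>2$ on $]3\beta/2,2\beta[$. ∎

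The ball is $0$-round, so the first statement contains [8, Proposition 4.2].

## 5 The Bound and the Extremal Bodies

Fix a unit vector $e$ and a number $c\in[0,1[$. On the unit sphere define

$$h_c(n):=\exp\Big(-\frac c2\arccos^2\langle n,e\rangle\Big),\qquad h_c^{\rm sym}(n):=\max\{h_c(n),h_c(-n)\}. \tag{8}$$

**Theorem 5.1.** *Every $c$-round body $K$ satisfies $\operatorname{ecc}K\le e^{c\pi^2/2}$. If it is symmetric, then $\operatorname{ecc}K\le e^{c\pi^2/8}$. The functions (8) are the support functions of smooth $c$-round bodies, which attain the first and the second bound, respectively.*

*Proof.* **The bounds.** On any great circle, $w$ has period $P=2\pi$, or $P=\pi$ in the symmetric case. Apply the convexity of $w+c\varphi^2/2$ on an interval $[\varphi_0,\varphi_0+P]$. For $\varphi$ in this interval,

$$w(\varphi)\le w(\varphi_0)+\frac c2(\varphi-\varphi_0)(\varphi_0+P-\varphi)\le w(\varphi_0)+\frac{cP^2}8 .$$

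Any two unit vectors lie on a common great circle, so both bounds follow.

**Roundness of (8).** Along a great circle, $\alpha:=\arccos\langle n,e\rangle$ satisfies $\cos\alpha=A\cos(\varphi-\varphi_0)$ for some $A\in[0,1]$ and some $\varphi_0$. If $A<1$, differentiation gives $(\alpha')^2\le1$ and $\alpha''=(1-(\alpha')^2)\cot\alpha$. Since $\alpha\cot\alpha\le1$ on $]0,\pi[$,

$$(\alpha^2/2)''=(\alpha')^2+(1-(\alpha')^2)\,\alpha\cot\alpha\le1 .$$

Thus $c(\varphi^2-\alpha^2)/2$ is convex. The case $A=1$ follows by passing to the limit. So $h_c$ is $c$-round. So is $h_c^{\rm sym}$, because a maximum of convex functions is convex.

**The bodies.** Let $h$ be either function in (8), extended to $\mathcal H$ by positive homogeneity. By Remark 2.1 it is convex on every plane, hence on $\mathcal H$. It lies between two positive multiples of the norm, so it is the support function of a body.

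Suppose that a point $k$ of this body has two different normals. They are not opposite, since $h>0$. On the shorter arc between them we have $h(n)=\langle k,n\rangle$. Consequently $w''=-1-(w')^2<-c$ on that arc, contradicting $c$-roundness. Hence the body is smooth.

Both functions have maximum $1$. Their minima are $e^{-c\pi^2/2}$ and $e^{-c\pi^2/8}$, respectively. ∎

For $c>0$ the symmetric extremal body is a cylinder with axis $e$, closed by two rounded caps. The next example shows that ellipsoids do not reach the bound.

**Example 5.1.** Let $K=\{x\mid\langle x,Mx\rangle\le1\}$, where $M$ is bounded, self-adjoint, positive and invertible, with condition number $\kappa$. On a plane $E$, after a rotation, $h^2$ is proportional to $y:=1+\varepsilon\cos2\varphi$. The ratios $\kappa_E:=(1+\varepsilon)/(1-\varepsilon)$ have supremum $\kappa$. One computes

$$-w''=2(y-1+\varepsilon^2)/y^2 .$$

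The maximum over $y\in[1-\varepsilon,1+\varepsilon]$ is $1-1/\kappa_E$ if $\kappa_E\le3$, and $(\kappa_E+1)^2/(8\kappa_E)$ otherwise. By Corollary 4.1, the valiant projectors of all cores are NE exactly when

$$\kappa\le\begin{cases}3-\tau+\sqrt{(2-\tau)(4-\tau)}, & 0<\tau\le4/3,\\ 4/\tau, & 4/3\le\tau\le2.\end{cases}$$

For $\tau=1$, ellipsoids reach the eccentricity $\sqrt{2+\sqrt3}\approx1.93$. The symmetric body in (8) reaches $e^{3\pi^2/32}\approx2.52$.

A dimension-free bound persists if the relaxation depends on the point in an arbitrary way, provided that far from the core it stays between positive constants.

**Proposition 5.1.** *Let $K$ be a smooth body and $Z=\{0\}$. In (4), replace $\lambda(d(x))$ by any function of $x$ whose values lie in $[\Lambda_0,\Lambda_1]\subset\,]0,\infty[$ outside a bounded set. If the resulting operator is NE, then*

$$\operatorname{ecc}K\le\exp\frac{\Lambda_1\pi^2}{2\Lambda_0},\qquad\text{and}\qquad \operatorname{ecc}K\le\exp\frac{\Lambda_1\pi^2}{8\Lambda_0}\ \text{ if }K=-K .$$

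*Proof.* Fix a plane $E$ and put $p:=w'_+$. For each $\varphi$ choose $k(\varphi)\in K$ whose projection onto $E$ is $h(n+pt)$. The points $a\,k(\varphi)/h(\varphi)$ have norm at least $a$. So, for large $a$, their relaxations $\ell(\varphi)$ lie in $[\Lambda_0,\Lambda_1]$.

Inequality (6) holds with $\lambda_i=\ell(\varphi_i)$, and its left-hand side is nonnegative. Dividing by $2\lambda_0\lambda_1\sin\theta$ gives

$$p_1/\lambda_1-p_0/\lambda_0\ge-(2/\Lambda_0)\tan(\theta/2).$$

Summing over fine partitions shows that $p/\ell+\varphi/\Lambda_0$ is nondecreasing.

At a maximum point $\varphi^*$ of $w$ we have $w'_+\le0\le w'_-\le w'_+$, so $p(\varphi^*)=0$. Hence $p(\varphi)\ge-(\Lambda_1/\Lambda_0)(\varphi-\varphi^*)$ for $\varphi>\varphi^*$, and the reverse inequality holds for $\varphi<\varphi^*$. Integration yields

$$w(\varphi^*)-w(\varphi)\le\frac{\Lambda_1}{2\Lambda_0}(\varphi-\varphi^*)^2.$$

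It suffices to consider $|\varphi-\varphi^*|\le\pi$, or $|\varphi-\varphi^*|\le\pi/2$ in the symmetric case. ∎

## 6 The Valiant Projections Method Within and Beyond the Bound

Let $Z_1,\dots,Z_m$ be cores, not necessarily distinct, and let $C_i:=Z_i+\beta K$. We do not assume that the $C_i$ have a common point.

> **Algorithm 6.1 (Cyclic method with body $K$ and strategy $\lambda$).**
>
> **Initialization:** Choose any $x^0\in\mathcal H$.
>
> **Sweep:** Set $x^{k+1}:=S(x^k)$, where $S:=T_{Z_m}\cdots T_{Z_1}$.

For the valiant strategy and $K=B$, this is the method of [8] with a constant parameter, observed once per cycle.

**Theorem 6.1.** *Let $0<\tau<2$, let $K$ be a smooth $(1-\tau/4)$-round body, and use the valiant strategy. Then every bounded sequence generated by Algorithm 6.1 converges weakly to a fixed point of $S$. If $\bigcap_iC_i\ne\emptyset$, then every generated sequence is bounded and its weak limit lies in $\bigcap_iC_i$.*

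*Proof.* Each $V_{Z_i}$ is NE by Corollary 4.1. So if $\{x^k\}$ is bounded, the intermediate points of the sweeps are bounded too. Let $D$ bound all the $K$-distances that occur.

Since $\lambda(D)<\tau/2$, there is $\sigma>1$ with $\sigma\tau\le2$ and $\sigma\lambda(D)\le\tau/2$. The strategy $\tilde\lambda:=\min\{\sigma\lambda,\tau/2\}$ is nondecreasing and has supremum $\tau/2$. Moreover, $d\tilde\lambda(d)$ is 2-Lipschitz. By Theorem 4.1, its operators $\tilde T_{Z_i}$ are NE. Therefore

$$U_i:=(1-1/\sigma)\,\mathrm{Id}+(1/\sigma)\,\tilde T_{Z_i}$$

is averaged. It has fixed point set $C_i$ and agrees with $V_{Z_i}$ wherever the $K$-distance is at most $D$.

Thus $\{x^k\}$ is an orbit of the averaged operator $U:=U_m\cdots U_1$. By Theorem 2.1(2), it converges weakly to a fixed point of $U$, and $S(x^k)-x^k\to0$. By Theorem 2.1(3), the limit is fixed by $S$. If the $C_i$ have a common point, then $S$ fixes it, so all orbits are bounded. Theorem 2.1(1) then places the limit in $\bigcap_iC_i$. ∎

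For the converse we show that any expansion, however slight, can be amplified by adding half-space constraints.

Fix a smooth body in $\mathbb R^2$ and a strategy. Let $\mathcal G$ be the set of finite compositions of operators $T_Y$, where $Y$ is $\{0\}$ or a closed half-plane. These maps are continuous; for $Y=\{0\}$ this follows from the uniqueness of the maximizer in (7). Hence the closure $\overline{\mathcal G}$ under locally uniform convergence is also closed under composition. Let $\mathcal F$ be the set of functions $g:\mathbb R\to\mathbb R$ for which the map $x\mapsto(g(x_1),0)$ belongs to $\overline{\mathcal G}$. This set is closed under composition too.

**Lemma 6.1.**

1. *$\overline{\mathcal G}$ contains the metric projection onto every closed half-plane.*
2. *If $L,L'$ are lines and $A:L\to L'$ is affine and NE, then $AP_L\in\overline{\mathcal G}$.*
3. *$\mathcal F$ contains all affine NE functions, the metric projections onto closed intervals, and $s\mapsto|s|$.*
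4. *If $T_{\{0\}}$ is not NE, then there are $\delta>0$ and $q\in\mathcal F$ with $q(0)=0$ and $q(\delta)=7\delta$.*

*Proof.* **1.** Fix a unit vector $n$ and put $y:=\langle x,n\rangle$. The core $\{y\le b-\beta h(n)\}$ has enlargement $\{y\le b\}$. Its operator $T_b$ changes only the coordinate $y$, by

$$y\mapsto y-f(y-b).$$

Here $f(s)=0$ for $s\le0$, and $f(s)=h(n)\psi(\beta+s/h(n))>0$ for $s>0$. The function $f$ is continuous.

Fix $\varepsilon>0$. Since $f$ has a positive minimum on $[\varepsilon,2\varepsilon]$, there is $N$ such that $T_b^N$ maps $\{y\le b+2\varepsilon\}$ into $\{y\le b+\varepsilon\}$, for every $b$. Apply

$$T_{b+J\varepsilon}^N,\quad T_{b+(J-1)\varepsilon}^N,\quad\dots,\quad T_b^N$$

in this order to a point with $y\le b+J\varepsilon$. If $y\le b$, the point never moves. Otherwise, every nonzero step starts above its current level, which is at least $b$, and within $2\varepsilon$ of that level. The final coordinate therefore lies in $[b-\max_{[0,2\varepsilon]}f,\ b+\varepsilon]$. Letting $\varepsilon\to0$ and $J\varepsilon\to\infty$ gives the projection onto $\{y\le b\}$.

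**2.** The projection onto a line is a composition of two half-plane projections. Project onto $L$, and then onto $N$ lines obtained by turning $L$ about one of its points in steps of $\theta/N$. The result is $P_L$, followed by the rotation through $\theta$ and a contraction by $\cos^N(\theta/N)$ about that point. This factor tends to $1$. So we can rotate a line about any of its points.

At most two such rotations carry $L$ onto $L'$. Half-turns about points of $L'$ generate all isometries of $L'$. Projecting onto a line that crosses $L'$ at angle $\theta$, and rotating back, contracts $L'$ by the factor $|\cos\theta|$. These maps generate every affine NE map from $L$ to $L'$.

**3.** The first two claims follow from parts 1 and 2. For the third, project onto the first axis, and then successively onto the half-planes

$$\{x\mid x_2\cos(j\pi/N)\ge x_1\sin(j\pi/N)\},\qquad j=1,\dots,N.$$

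The negative half-axis stays fixed. The positive half-axis is turned onto the negative one and contracted by $\cos^N(\pi/N)$. In the limit we obtain $s\mapsto-|s|$, and a change of sign gives $|s|$.

**4.** Write $T:=T_{\{0\}}$. Choose points $a,b$ with $D:=\|a-b\|>0$ and $\|T(a)-T(b)\|=\chi D$, where $\chi>1$. Fix an integer $N_0\ge1/(\chi-1)$.

For $N>N_0$, divide $[a,b]$ into $N$ equal pieces. By the triangle inequality, one piece $[a',b']$ satisfies

$$\|T(a')-T(b')\|\ge\chi D/N\ge D/(N-1).$$

Project onto the first axis, and map it isometrically so that $0$ and $D/N$ go to $a'$ and $b'$. Apply $T$ and project onto the line through $T(a')$ and $T(b')$. Map this line affinely to the first axis, sending these two points to $0$ and $D/(N-1)$. The last map is NE. By part 2, we have constructed $q_N\in\mathcal F$ with $q_N(0)=0$ and $q_N(D/N)=D/(N-1)$.

Now take $q:=q_{N_0+1}\circ\cdots\circ q_{7N_0}$ and $\delta:=D/(7N_0)$. ∎

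**Theorem 6.2.** *Let $K$ be a smooth body and $\lambda$ a strategy for which $T_{\{0\}}$ is not NE. Then there are finitely many cores, each a closed half-space or a closed subspace of codimension two, for which Algorithm 6.1 has both of the following properties.*

1. *For all $x^0$ in a nonempty open set, $\{x^k\}$ is bounded and does not converge weakly.*
2. *There are disjoint compact sets $Q_0,Q_1$ such that, for every sequence $\{j_k\}\in\{0,1\}^{\mathbb N}$, some orbit satisfies $x^k\in Q_{j_k}$ for all $k$.*

*Proof.* By Proposition 4.1, the operator of some shadow $K_E$ with core $\{0\}$ is not NE. For a core $Y\subset E$ we have

$$Y+E^\perp+sK=Y+sK_E+E^\perp.$$

So $T_{Y+E^\perp}$ acts as the planar operator on the component in $E$ and fixes the component in $E^\perp$. It therefore suffices to find a suitable $S\in\mathcal G$ on $E=\mathbb R^2$.

Take $q$ and $\delta$ from Lemma 6.1 and define

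$$\zeta(s):=\delta-\Big|\,\big||s-2\delta|-2\delta\big|-\delta\,\Big|,\qquad g(s):=P_{[-\delta,4\delta]}\big(q(\zeta(s))-2\delta\big).$$

Then $g\in\mathcal F$. The function $\zeta$ equals $0$ at $0,2\delta,4\delta$, and equals $\delta$ at $\pm\delta$. At these points $q\circ\zeta-2\delta$ equals $-2\delta$ and $5\delta$, respectively. Both values lie outside $[-\delta,4\delta]$. By continuity there is $\gamma\in\,]0,\delta/2[$ such that

- $g=-\delta$ at distance at most $\gamma$ from $\{0,2\delta,4\delta\}$;
- $g=4\delta$ at distance at most $\gamma$ from $\{-\delta,\delta\}$.

Choose $S\in\mathcal G$ with $\|S(x)-(g(x_1),0)\|<\gamma$ on $[-2\delta,5\delta]\times[-\delta,\delta]$. Then $S$ maps each of the two open discs of radius $\gamma$ centered at $(-\delta,0)$ and $(4\delta,0)$ into the other. This proves statement 1.

For statement 2, put

$$Q:=[0,2\delta]\times[-\delta,\delta],\qquad Q_0:=Q\cap\{x_1\le\delta-\gamma\},\qquad Q_1:=Q\cap\{x_1\ge\delta+\gamma\}.$$

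The map $S$ sends $Q$ into the strip $\{|x_2|<\delta\}$. For each $j$, it sends one vertical side of $Q_j$ into $\{x_1<0\}$ and the other into $\{x_1>2\delta\}$.

Call a path in $Q$ *crossing* if it joins the vertical sides of $Q$. For either $j$, a crossing path has a subpath in $Q_j$ that joins the vertical sides of $Q_j$. This subpath has a further subpath whose image under $S$ is crossing. By induction, the sets

$$\{x\mid S^k(x)\in Q_{j_k}\text{ for }0\le k\le N\}$$

are nonempty. They are compact and nested, so they have a common point. ∎

**Remark 6.1.** For the valiant strategy with $\tau<2$, the problem in Theorem 6.2 is necessarily inconsistent. Indeed, let $y\in C$ and $x\notin C$. Then $\langle x-y,n\rangle\ge(d-\beta)h(n)$, while the step length $s$ is at most $\tau(d-\beta)h(n)$. Hence

$$\|V_Z(x)-y\|^2\le\|x-y\|^2-(2/\tau-1)s^2.$$

A common point of the enlargements would force the steps to tend to zero. This is incompatible with the exchange of the two discs.

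Combining Corollary 4.1 with Theorems 4.1, 5.1, 6.1 and 6.2 gives our main result.

**Theorem 6.3.** *Let $K$ be a smooth body in a real Hilbert space of dimension at least two. Call the pair $(K,\lambda)$ stable if, for every finite family of cores, every bounded sequence generated by Algorithm 6.1 converges weakly.*

1. *For any strategy $\lambda$, stability implies $\Lambda\le2$ and*

$$\operatorname{ecc}K\le e^{(2-\Lambda)\pi^2/4}<e^{\pi^2/2}.$$

   *If $K$ is symmetric, it implies*

$$\operatorname{ecc}K\le e^{(2-\Lambda)\pi^2/16}<e^{\pi^2/8}.$$

2. *For the valiant strategy with $0<\tau<2$, the following are equivalent: the pair is stable; $V_Z$ is NE for every core $Z$; the body $K$ is $(1-\tau/4)$-round.*
3. *For this strategy, the largest eccentricity of a stable smooth body is $e^{(4-\tau)\pi^2/8}$. Among symmetric smooth bodies it is $e^{(4-\tau)\pi^2/32}$. These values are attained by (8) with $c=1-\tau/4$.*

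Letting $\tau\to0$ shows that the universal constants $e^{\pi^2/2}$ and $e^{\pi^2/8}\approx3.43$ cannot be lowered. As an illustration, the unit ball of $\ell_p^N$, $1<p<\infty$, has eccentricity $N^{|1/2-1/p|}$. For $p\ne2$ and large $N$, no strategy makes it stable.

## 7 Conclusions

Table 1 records how far the ball can be deformed for each of the three operators.

**Table 1.** Nonexpansivity for all cores, with a smooth body $K$.

| Strategy | Exact condition on $K$ | Largest eccentricity, symmetric $K$ | Largest eccentricity, any $K$ |
|---|---|---|---|
| Valiant, $0<\tau\le2$ | $(1-\tau/4)$-round | $e^{(4-\tau)\pi^2/32}$ | $e^{(4-\tau)\pi^2/8}$ |
| Geometric intrepid | $\frac12$-round | $e^{\pi^2/16}$ | $e^{\pi^2/4}$ |
| BIK intrepid | never satisfied | none | none |

Whenever the condition fails, Theorem 6.2 produces chaotic sweeps. For $K=B$ this separates the methods of [3] and [8]: bounded valiant sweeps with constant $\tau\in\,]0,2[$ always converge weakly, whereas BIK intrepid sweeps can be chaotic.

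Our bounds concern operators of the form (4) and the variant in Proposition 5.1. They do not apply to the metric projection onto $Z+\beta K$, which is NE for every $K$. The construction in Theorem 6.2 gives no control over the number of sets, and we do not know whether a fixed number always suffices.
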